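# Lower Bounds for Frequent Subgraph Mining via Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequent subgraphs can be mined approximately from a random sample whose size is set by an upper bound to the VC dimension. For graphs with at most $n$ nodes, Pellizzoni bounds this dimension by $n$. Hence $O(n/\varepsilon^2)$ transactions, or $O(n^3/\varepsilon^2)$ bits, give accuracy $\varepsilon$ with constant probability. We show that in the worst case there is almost no room for improvement, even for connected unlabelled graphs.

First, for every sufficiently large $n$, we construct $n-1$ such graphs on $n$ nodes that are shattered by connected induced patterns. The bound on the dimension is therefore off by at most one.

Second, we determine up to a constant factor the size of the smallest summary, whether a sample or not, from which an $\varepsilon$-close solution at threshold $\theta$ can be recovered with probability $2/3$. For patterns with at most $k$ nodes, it is $\Theta(\theta n^2k\log(2n/k)/\varepsilon^2)$ bits under induced containment and $\Theta(\theta n^2k^2/\varepsilon^2)$ bits under non-induced containment. This holds when $n$ is large, $10\log_2 n\le k\le n$, $\theta\le 1/2$ and $2^{-k/100}\le\varepsilon\le\theta/100$. A uniform sample attains both bounds.

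# Chapter 1. Introduction

Collections of molecules, proteins and online discussions are commonly stored as collections of graphs, and a basic way to explore them is to list the subgraphs that occur in many of their members. This is expensive on large collections, so one would like to replace the data with something much smaller that has nearly the same frequent subgraphs.

Pellizzoni [Pel22] (see also [PV23]) showed that a uniform sample serves this purpose. A graph on $n$ nodes has fewer than $2^n$ non-empty induced subgraphs, so the VC dimension of the dataset is at most $n$, and a sample of size proportional to the dimension is enough.

Both steps might be wasteful. In an unlabelled graph many sets of nodes induce the same pattern, so the true dimension could be smaller. Moreover, a sampled graph takes about $n^2$ bits to store although it contains fewer than $2^n$ patterns, so a different representation could be more compact. In this work we bound how much can be gained at either step.

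## 1.1 Related work

### 1.1.1 Sample sizes and VC dimension

Chakaravarthy et al. [CPS09] bounded the sample size for frequent itemsets in terms of the transaction length. Riondato and Upfal [RU14] bounded the VC dimension of itemsets by the d-index and showed that this is tight. Their result transfers to labelled graphs by viewing a transaction as a clique with distinct labels.

Labels can be simulated by adjacency to $O(\log n)$ reference nodes, a device familiar from the work on unique subgraphs that began with Entringer and Erdős [EE72]. This yields unlabelled datasets of dimension $n-O(\log n)$, since the reference nodes contribute nothing to the dimension. We know of no sharper lower bound. The VC dimensions studied in [KKR+97, Mun16] concern subsets of a single graph, which is a different range space.

### 1.1.2 Space lower bounds

The work closest to our second result is that of Liberty et al. [LMTU16]. They proved that uniform sampling is a space-optimal sketch of itemset frequencies, up to constant or iterated-logarithmic factors. Their proofs use reconstruction arguments from data privacy [DN03, De12], amplified over a shattered set as in [BUV14], and we follow the same plan.

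A transaction over $n$ items holds only $n$ bits, so encoding their instances with one node per item falls short of our bound by a factor of order $n$. We store the data in the edges instead. We also use the fact that a subgraph pattern can test a parity, which avoids the iterated logarithms. Lower bounds for sketching subgraph counts in one large graph [KKP18] address a different notion of frequency.

## 1.2 Contributions

All our lower bounds use connected unlabelled graphs.

- For every sufficiently large $n$, the largest VC dimension of a dataset of graphs with at most $n$ nodes, with respect to connected induced patterns, is $n-1$ or $n$ (Theorem 2). We do not determine which.
- In the parameter range given in the abstract, we prove a lower bound on the size of any summary that yields $\varepsilon$-close solutions (Theorem 3). It is tight simultaneously in $n$, $k$, $\theta$ and $\varepsilon$ (Theorem 4), for both induced and non-induced containment.
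- In that range, for induced patterns and constant threshold and confidence, the sample size of [Pel22] is optimal in the worst case up to a constant factor. This remains true against methods that choose the graphs adaptively or synthesize them (Section 5.2).

## 1.3 Roadmap

Chapter 2 fixes the definitions. Chapter 3 constructs the shattered dataset, and Chapter 4, which is independent of it, proves the space lower bound. Chapter 5 gives the matching upper bound and the consequences for sampling algorithms.

# Chapter 2. Preliminaries

This chapter defines the mining task and the two quantities that we bound. We write $\log$ for $\log_2$ and $[m]$ for $\{1,\dots,m\}$.

## 2.1 Frequent Subgraph Mining

Graphs are simple and undirected, and are unlabelled unless stated otherwise. An *embedding* of $P$ in $G$ is an injective map of nodes that preserves edges, and labels if there are any. It is *induced* if it also preserves non-edges. As in [Pel22], $P\subseteq G$ means by default that an induced embedding exists. Under *non-induced containment*, any embedding counts.

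A dataset $\mathcal D$ is a finite multiset of graphs, called transactions. Patterns are connected graphs, and $f_{\mathcal D}(P)$ is the fraction of transactions that contain $P$.

**Definition 1.** *Let $\mathcal P$ be a set of patterns. A set $C\subseteq\mathcal P$ is an $\varepsilon$-close solution for $\mathcal D$ at threshold $\theta$ if it includes every $P\in\mathcal P$ with $f_{\mathcal D}(P)\ge\theta$ and no $P$ with $f_{\mathcal D}(P)<\theta-\varepsilon$.*

This is the weaker of the two guarantees in [Pel22], as it requires no frequency estimates. Our lower bound therefore applies to both.

## 2.2 VC Dimension

A set of transactions is *shattered* if, for each of its subsets, some pattern is contained in the members of that subset and in no other member of the set. Let $V(n)$ be the largest size of a shattered set of graphs with at most $n$ nodes, when all connected graphs are allowed as patterns.

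**Theorem 1** (from [Pel22, Theorem 7]). $V(n)\le n$.

Indeed, a member of a shattered set of size $v$ contains at least $2^{v-1}$ distinct patterns, and it has at most $2^n-1$ non-empty sets of nodes.

## 2.3 Summaries

**Definition 2.** *An $(n,k,\theta,\varepsilon)$-summary consists of an encoder and a decoder, which share random bits and have unlimited running time. The encoder maps a dataset of connected graphs with at most $n$ nodes to a binary string. For every such dataset, with probability at least $2/3$, the decoder maps this string to an $\varepsilon$-close solution at threshold $\theta$ for the patterns with at most $k$ nodes. The size of the summary is the supremum, over datasets, of the expected length of the string.*

# Chapter 3. VC Dimension of Unlabelled Graphs

We build a graph $H$ on $n+1$ nodes with two distinguished nodes $a$ and $b$, and we shatter the $n-1$ graphs $H-x$ with $x\notin\{a,b\}$. A pattern is missing from $H-x$ exactly when all its copies in $H$ use $x$. So for each set $T$ of nodes other than $a,b$, we need a pattern whose copies all cover $T$, while each node outside $T\cup\{a,b\}$ is avoided by some copy.

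The pattern needs reference nodes to fix the position of $T$, but those outside $T$ must be avoidable. We arrange the reference nodes in pairs of near-twins. A node can be exchanged with its twin unless the pattern includes a *guard* that tells them apart. The difficulty is that guards are themselves paired nodes, which may or may not belong to $T$. Section 3.1 resolves this circularity, and Section 3.2 realizes the solution in a graph.

## 3.1 Pairs and Guards

Let $L=\lfloor n^{1/4}\rfloor$, and call the elements of $\mathbb Z_L$ *types*.

**Definition 3.** *For $s,t,z\in\mathbb Z_L$ and $h\in\mathbb Z_3$, there is a pair $\alpha(s,t,z,h)$ of type $t$ and a pair $\beta(s,t,z,h)$ of type $z$. Let*
$$\Lambda(s,t,h)=\{\alpha(s,t,z,h):z\in\mathbb Z_L\}.$$
*The guards of $\alpha(s,t,z,h)$ are $\beta(s,t,z,h)$ and the members of $\Lambda(t,z,h+1)$. The guards of $\beta(s,t,z,h)$ are the members of $\Lambda(z,z,h+1)$.*

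Colour each pair by its letter and its value of $h$, using six colours in all. Call two pairs *linked* if one guards the other. The definition gives two properties.

- **(G1)** Linked pairs have different colours, and no two pairs guard each other.
- **(G2)** The pairs linked to a given pair have at most two types, which we call its *link types*. They are $s,z$ for $\alpha(s,t,z,h)$, and $t,z$ for $\beta(s,t,z,h)$.

**Lemma 1.** *Let $\mathcal T$ be a set of pairs in which some type does not occur. There is a set $\mathcal X$ of pairs, disjoint from $\mathcal T$, such that*

1. *every type occurs in $\mathcal T\cup\mathcal X$;*
2. *every pair in $\mathcal T$ has a guard in $\mathcal T\cup\mathcal X$;*
3. *no pair in $\mathcal X$ has a guard in $\mathcal T\cup\mathcal X$.*

*Proof.* Let $Z$ be the set of types missing from $\mathcal T$, and fix $z_0\in Z$. Let $\mathcal X$ consist of

- (i) $\alpha(s,t,z_0,h)$, whenever $t\notin Z$ and $\Lambda(s,t,h)\cap\mathcal T=\emptyset$;
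- (ii) $\beta(s,t,z,h)$, whenever $z\in Z$ and $\alpha(s,t,z,h)\in\mathcal T$;
- (iii) $\beta(z,z,z,0)$, for every $z\in Z$.

None of these pairs is in $\mathcal T$, and (iii) gives property 1. Note that $\Lambda(s,t,h)$ meets $\mathcal T\cup\mathcal X$ if and only if $t\notin Z$.

A pair $\alpha(s,t,z,h)\in\mathcal T$ is guarded from $\Lambda(t,z,h+1)$ if $z\notin Z$, and by the pair added in (ii) otherwise. A pair $\beta(s,t,z,h)\in\mathcal T$ has $z\notin Z$, so it is guarded from $\Lambda(z,z,h+1)$. This gives property 2.

The guards of a pair added in (ii) or (iii) form a set $\Lambda(z,z,\cdot)$ with $z\in Z$, which misses $\mathcal T\cup\mathcal X$. For a pair $\alpha(s,t,z_0,h)$ added in (i), the same holds for $\Lambda(t,z_0,h+1)$. Its remaining guard is $\beta(s,t,z_0,h)$. This pair is not in $\mathcal T$, since it has type $z_0$. It is not added in (ii), since $\alpha(s,t,z_0,h)\notin\mathcal T$, nor in (iii), since $t\notin Z$. This gives property 3. □

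## 3.2 A Rigid Graph

Types will be recognized through an auxiliary graph $K$. Split $\mathbb Z_L$ into sets $A$ and $B$ of sizes $\lfloor L/2\rfloor$ and $\lceil L/2\rceil$, and let $r=\lceil5\log L\rceil$.

**Lemma 2.** *For large $L$ there is a graph $K$ on $\mathbb Z_L$ with the following properties.*

- **(K1)** *Any two nodes have at least $L/5$ common neighbours, and their neighbourhoods differ in at least $L/5$ nodes. Every node has at least $L/5$ non-neighbours in each of $A$ and $B$.*
- **(K2)** *No two disjoint sets of $r$ nodes induce isomorphic graphs. In particular, $K$ has no independent set of size $2r$.*

*Proof.* Take each edge independently with probability $1/2$. Each count in (K1) is at least a binomial variable with mean at least $L/4-O(1)$. By Hoeffding's inequality and a union bound, (K1) fails with probability $o(1)$. Property (K2) fails with probability at most $L^{2r}2^{-r(r-1)/2}=o(1)$. □

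We write $K(s,t)$ and $H(x,y)$ for adjacency indicators, which are zero on the diagonal. The nodes of $H$ are:

- two *special* nodes $(p,0)$ and $(p,1)$ for each pair $p$, both with the type of $p$;
- $n-1-12L^3$ *ordinary* nodes;
- the nodes $a$ and $b$.

Let $\ell=\lceil\log n\rceil$, and give the pairs and the ordinary nodes distinct non-zero identifiers $\mathrm{id}(\cdot)\in\{0,1\}^\ell$. For large $n$ we have $L>10\ell$. For pairs $p,q$ of types $s,t$ we can then define
$$
\mathrm{base}(p,q)=\begin{cases}
\mathrm{id}(p)_{\lceil m/5\rceil}&\text{if } t=s+m\text{ with }m\in[5\ell],\\
\mathrm{id}(q)_{\lceil m/5\rceil}&\text{if } s=t+m\text{ with }m\in[5\ell],\\
K(s,t)&\text{otherwise.}
\end{cases}
$$
The edges of $H$ are as follows.

- Between special nodes,
$$H\big((p,i),(q,j)\big)=\mathrm{base}(p,q)+i\cdot\mathbf 1[q\text{ guards }p]+j\cdot\mathbf 1[p\text{ guards }q]\pmod 2.\tag{1}$$
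- An ordinary node $x$ is adjacent exactly to the special nodes whose type $t$ lies in $[5\ell]$ and satisfies $\mathrm{id}(x)_{\lceil t/5\rceil}=1$.
- The node $a$ is adjacent exactly to the special nodes with type in $B$ and to the nodes $(p,1)$ with type in $A$. The node $b$ is defined in the same way with $A$ and $B$ exchanged.

Call a set of nodes *full* if it includes a special node of every type.

**Lemma 3.** *Let $n$ be large and let $S$ be full. Then $H[S]$ is connected. Every induced embedding $\varphi$ of $H[S]$ in $H$ fixes the ordinary nodes of $S$, maps each special node into its own pair, and maps $S\cap\{a,b\}$ into $\{a,b\}$.*

*Proof.* Write $\tau(x)$ for the type of a special node, and set $\tau(x)=*$ for all other nodes. For a special node $x$, let $W(x)$ consist of the link types of its pair and the types $\tau(x)\pm m$ with $m\in[5\ell]$. Then $|W(x)|\le w:=10\ell+2$, and for special $x,y$,
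$$H(x,y)=K(\tau(x),\tau(y))\quad\text{whenever }\tau(y)\notin W(x).\tag{2}$$
Choose a special node $x_t\in S$ of each type $t$.

*Connectivity.* By (K1) and (2), any two special nodes have a common neighbour among the $x_t$, since $L/5>2w$. Every other node is adjacent to some $x_t$.

*Most types are preserved.* Let $g(t)=\tau(\varphi(x_t))$. Call $s,t$ *discordant* if $H(x_s,x_t)\ne K(s,t)$. By (2), each type is discordant with at most $w$ others.

The nodes with a given value of $\tau$ induce a 6-colourable graph. For a type this follows from (1) and (G1), and the nodes with value $*$ are independent. A fibre $U$ of $g$ therefore has a subset of size at least $|U|/6$ whose nodes $x_t$ are independent in $H$. Within it we can greedily choose at least $|U|/(6(w+1))$ types with no two discordant, and these are independent in $K$. By (K2), every fibre has size at most $F:=12r(w+1)$.

Let $M=\{t:g(t)\notin\{t,*\}\}$. Say that distinct $s,t\in M$ *conflict* if at least one of the following holds:

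- they are discordant;
- $H(\varphi(x_s),\varphi(x_t))\ne K(g(s),g(t))$;
- $\{s,g(s)\}$ meets $\{t,g(t)\}$.

By (2) and the bound on the fibres, each $t$ has at most $w+wF+2F+1$ conflicts. If $U\subseteq M$ has no conflicts, then $g$ is an isomorphism from $K[U]$ to $K[g(U)]$, and $U\cap g(U)=\emptyset$. So $|U|<r$ by (K2). It follows that $|M|\le r(w+wF+2F+2)=O(\log^4n)$. Since also $|g^{-1}(*)|\le F$, we have $g(t)=t$ for all but $o(L)$ types.

*All types are preserved.* Let $x\in S$. The vector $(H(x,x_t))_t$ has one of the following forms, up to $o(L)$ coordinates:

- row $s$ of $K$, if $x$ is special of type $s$;
- zero, if $x$ is ordinary;
- a vector that is all ones on $B$ or all ones on $A$, if $x\in\{a,b\}$.

This vector equals $(H(\varphi(x),\varphi(x_t)))_t$, which by the previous step has the form corresponding to $\varphi(x)$. By (K1), vectors of different forms differ in at least $L/5$ coordinates, as do different rows of $K$. Hence $x$ and $\varphi(x)$ are special of the same type, or both ordinary, or both in $\{a,b\}$. In particular, $g(t)=t$ for every $t$.

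*Identifiers are preserved.* Let $x\in S$ be special of type $s$. Let $p$ and $p'$ be the pairs of $x$ and $\varphi(x)$, and let $j\in[\ell]$. By (G2), some $t\in\{s+5j-4,\dots,s+5j\}$ is a link type of neither $p$ nor $p'$. Then (1) gives
$$\mathrm{id}(p)_j=H(x,x_t)=H(\varphi(x),\varphi(x_t))=\mathrm{id}(p')_j .$$
As this holds for every $j$, we have $p=p'$. For an ordinary $x$, the same computation with $t=5j$ gives $\varphi(x)=x$. □

## 3.3 Bounding the VC Dimension

**Theorem 2.** *For every sufficiently large $n$, there are $n-1$ connected unlabelled graphs on $n$ nodes that are shattered by connected induced patterns. Hence $n-1\le V(n)\le n$.*

*Proof.* Let $X$ be the set of the $n-1$ nodes of $H$ other than $a,b$. The graphs $H-x$, for $x\in X$, are connected by Lemma 3. Given $T\subseteq X$, we find a full set $S$ such that, for $x\in X$,
$$H[S]\subseteq H-x\iff x\notin T.$$
The pattern $H[S]$ is connected by Lemma 3, so this proves the theorem. Let $\mathcal T$ be the set of pairs with at least one node in $T$.

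*Case 1: every type occurs in $\mathcal T$.* Take $S=T\cup\{a,b\}$. The identity embedding avoids every $x\in X\setminus T$, so it remains to show that every induced embedding $\varphi$ fixes $T$.

By Lemma 3, $\varphi$ fixes the ordinary nodes, permutes $\{a,b\}$, and maps each $(p,i)\in T$ to some $(p,i')$. By symmetry, assume that $p$ has type in $A$. If $\varphi$ fixes $a$, adjacency to $a$ gives $i=i'$. If $\varphi$ swaps $a$ and $b$, then
$$i=H((p,i),a)=H((p,i'),b)=1,\qquad i'=H((p,i'),a)=H((p,i),b)=1,$$
and again $i=i'$.

*Case 2: some type does not occur in $\mathcal T$.* Take $\mathcal X$ from Lemma 1, and let $S=T\cup\{(p,0):p\in\mathcal X\}$. This set is full.

Let $\varphi$ be an induced embedding. It fixes the ordinary nodes and maps each $(p,i)\in T$ to some $(p,i')$. Some guard $q$ of $p$ has a node $y\in S$, and $\varphi(y)$ also belongs to $q$. Since $p$ does not guard $q$, equation (1) gives $\mathrm{base}(p,q)+i=\mathrm{base}(p,q)+i'$. Thus $\varphi$ fixes $T$.

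A node of $X\setminus S$ is avoided by the identity embedding. Finally, consider $(p,0)\in S\setminus T$. The set $S$ contains none of $(p,1)$, $a$, $b$, and no node of a guard of $p$. So $(p,0)$ and $(p,1)$ have the same neighbours in $S\setminus\{(p,0)\}$. Exchanging them gives an induced embedding that avoids $(p,0)$. □

# Chapter 4. Size of Summaries

We now construct many datasets, no two of which share an $\varepsilon$-close solution. The two notions of containment are treated together. Let
$$\Delta=\begin{cases}k\log(2n/k)&\text{for induced containment,}\\ k^2&\text{for non-induced containment.}\end{cases}$$
Throughout the chapter, $n$ exceeds a sufficiently large absolute constant and
$$10\log n\le k\le n,\qquad \theta\le 1/2,\qquad 2^{-k/100}\le\varepsilon\le\theta/100.\tag{3}$$

## 4.1 Removing Labels

It is convenient to work with node-labelled graphs, possibly disconnected, and to remove the labels afterwards. Fix a set of at most $n$ labels, let $q=2\lceil\log n\rceil$, and assign to each label a different subset of $[q]$ of size $q/2$.

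**Definition 4.** *For a labelled graph $G$, the unlabelled graph $\widehat G$ is obtained as follows. Add a spine $p_0,\dots,p_q$, with $p_i$ adjacent to $p_j$ when $0<|i-j|\le3$. Add hubs $h_1,\dots,h_q$, with $h_j$ adjacent to $p_j$. Join each node of $G$ to the hubs indexed by the subset assigned to its label, and erase the labels.*

The graph $\widehat G$ is connected and has at most $4\log n+5$ additional nodes.

**Lemma 4.** *If $P$ and $G$ are labelled and $G$ is bipartite, then $\widehat P\subseteq\widehat G$ if and only if $P\subseteq G$, under either notion of containment.*

*Proof.* An embedding of $P$ extends by the identity on the added nodes, and the extension is induced if the embedding is.

Conversely, let $\varphi$ embed $\widehat P$ in $\widehat G$. In $\widehat G$ the hubs are independent, $G$ has no triangle, and no edge $p_jh_j$ lies in a triangle. The nodes that lie in 4-cliques are therefore exactly those of the spine, and $\varphi$ restricts to an automorphism of the spine.

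Only $p_0$ has no neighbour outside the spine, so it is fixed. Its neighbours $p_1,p_2,p_3$ have degrees $4,5,6$ within the spine, so they are fixed too. Inductively, $p_{j+3}$ is the only spine neighbour of $p_j$ not yet known to be fixed. Hence the whole spine is fixed, and so is every hub.

Thus $\varphi$ maps $P$ into $G$. The set of hubs adjacent to a node of $P$ is contained in the set of hubs adjacent to its image. Both sets have size $q/2$, so $\varphi$ preserves labels. □

## 4.2 Gadgets

A *gadget* is a family of bipartite labelled *hosts* together with a family of labelled *queries*. We use four gadgets with disjoint label sets. Take one host and one query from each gadget. The disjoint union of the queries is then contained in the disjoint union of the hosts exactly when each query is contained in its host. A *universal* host contains all the queries of its gadget.

Let $\kappa=\lfloor k/8\rfloor$, $N=\lfloor n/8\rfloor$ and $F=\lfloor1/\theta\rfloor-1$, so that $F\ge1/(3\theta)$. Let $R=2^\rho$ be the largest power of two not exceeding $(\theta/(56\varepsilon))^2$. By (3), $1\le\rho\le k/50$.

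**Selection.** This gadget has a host for each $g\in[d]$ and a query for each $B\subseteq[d]$, where $d=\Theta(\Delta)$. Host $g$ contains query $B$ if and only if $g\in B$.

For induced containment we use the standard shattered set for short conjunctions [Lit88]. Let $u=\lfloor\log(2n/k)\rfloor$ and $d=\kappa u$, and identify $[d]$ with $[\kappa]\times[u]$. The labels are the $(j,Y)$ with $j\in[\kappa]$ and $Y\subseteq[u]$. Host $(j,v)$ has one isolated node for each label, except for the labels $(j,Y)$ with $v\notin Y$. Query $B$ has, for each $j$, one isolated node labelled $(j,\{v:(j,v)\in B\})$.

For non-induced containment, let $d=\kappa^2$, and identify $[d]$ with the edges of a complete bipartite graph with $\kappa$ nodes per side and distinct labels. Host $g$ omits the edge $g$, and query $B$ omits the edges in $B$.

**Parity.** This gadget has a host for each $a\in\mathbb F_2^{2\rho}$ and a query for each $(y,c)\in\mathbb F_2^{2\rho}\times\mathbb F_2$. Host $a$ contains query $(y,c)$ if and only if $\langle a,y\rangle=c$.

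The host has $2\rho+1$ layers. Layer $j\le2\rho$ has a node $(j,\sigma,b)$ for each *state* $\sigma\in\mathbb F_2$ and each $b\in\mathbb F_2$, with only $\sigma=0$ allowed in layer 1. This node has label $(j,b)$, so the label hides the state. The last layer has one node for each state $\sigma$, labelled $(2\rho+1,\sigma)$. The node $(j,\sigma,b)$ is joined to the nodes of layer $j+1$ with state $\sigma+a_jb$.

The query is a path with labels $(1,y_1),\dots,(2\rho,y_{2\rho}),(2\rho+1,c)$. In an embedding of this path, the states must be the partial sums of $\langle a,y\rangle$. So an embedding exists exactly when $\langle a,y\rangle=c$, and it is then induced. The universal host has one node per label and all edges between consecutive layers.

**Page.** Give each $\pi\in[F]$ a different string of $\lceil\log F\rceil$ bits $\pi_j$. Host $\pi$ and query $\pi$ both consist of isolated nodes labelled $(j,\pi_j)$, so host $\pi'$ contains query $\pi$ if and only if $\pi=\pi'$. The universal host has one isolated node per label.

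**Data.** The universal host is a complete bipartite graph with $N$ nodes per side and distinct labels. Let $E$ be its edge set. The hosts are its spanning subgraphs, and the queries are its single edges $e\in E$.

A union of four hosts has at most
$$n/4+8\rho+2\lceil\log F\rceil+n/4\le0.68n+2$$
nodes, and the same bound holds for the total number of labels. A union of four queries has at most
$$k/4+(2\rho+1)+\lceil\log F\rceil+2\le0.3k+4$$
nodes. After the labels are removed, these unions have at most $n$ and $k$ nodes, respectively.

## 4.3 Separating Datasets

Let $d_0$ be the largest power of two not exceeding $d/2$, and let $m=d_0R$. Since $d\ge\kappa$ is large and $\rho\le k/50$, we have $d_0\ge56$ and $d_0+\log m\le d$.

For $r$ in the field $\mathbb F_R$, let $a_r=(r,r^3)$, viewed as a vector in $\mathbb F_2^{2\rho}$. The next lemma is standard. It combines the BCH construction of [ABI86] with the fourth moment method [Ber97].

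**Lemma 5.** *Let $z\in\{-1,0,1\}^{\mathbb F_R}$ have $\nu$ non-zero entries, and let $Y=\sum_rz_r(-1)^{\langle a_r,y\rangle}$ for a uniformly random $y\in\mathbb F_2^{2\rho}$. Then $\mathbb E|Y|\ge\nu/\sqrt{3R}$.*

*Proof.* Assume $\nu>0$. The $a_r$ are distinct, so $\mathbb EY^2=\nu$.

For $r\ne s$, the sum $a_r+a_s$ determines both $r+s$ and $rs$, because $r^3+s^3=(r+s)^3+rs(r+s)$. It therefore determines $\{r,s\}$. So four of the vectors sum to zero only if they are equal in pairs, which gives $\mathbb EY^4\le3\nu^2$. By Hölder's inequality,
$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\sqrt{\nu/3}\ge\frac{\nu}{\sqrt{3R}}.\qquad\square$$

Let $X$ be a binary array with entries $X(\pi,g,r,e)$, indexed by $[F]\times[d_0]\times\mathbb F_R\times E$. It has $J=FmN^2$ entries, and
$$J=\Omega\!\left(\frac1\theta\cdot\Delta\cdot\frac{\theta^2}{\varepsilon^2}\cdot n^2\right)=\Omega\!\left(\frac{\theta n^2\Delta}{\varepsilon^2}\right).\tag{4}$$

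**Definition 5.** *The dataset $\mathcal D_X$ has $M=\lfloor m/\theta\rfloor$ transactions, of three kinds. Those of the first two kinds are unions of four hosts with the labels removed.*

1. *For each $(\pi,g,r)\in[F]\times[d_0]\times\mathbb F_R$, there is one data transaction. It uses selection host $g$, parity host $a_r$, page host $\pi$, and the data host with edge set $\{e:X(\pi,g,r,e)=1\}$.*
2. *For each $j\in[\log m]$, there are $2^{j-1}$ copies of an offset transaction. It uses selection host $d_0+j$ and the three universal hosts.*
3. *The remaining transactions are single nodes.*

The first two kinds account for $Fm+m-1\le M$ transactions, so $\mathcal D_X$ is well defined.

**Lemma 6.** *If $X$ and $X'$ differ in at least $J/4$ entries, then no set of patterns with at most $k$ nodes is an $\varepsilon$-close solution at threshold $\theta$ for both $\mathcal D_X$ and $\mathcal D_{X'}$.*

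*Proof.* By averaging, there are $\pi$ and $e$ such that
$$z_{g,r}=X(\pi,g,r,e)-X'(\pi,g,r,e)$$
is non-zero for at least $m/4$ choices of $(g,r)$. Let $Y_g(y)=\sum_rz_{g,r}(-1)^{\langle a_r,y\rangle}$. By Lemma 5, some $y$ satisfies $\sum_g|Y_g(y)|\ge m/(4\sqrt{3R})$. Keeping either the positive or the negative terms, we obtain $B_0\subseteq[d_0]$ with
$$\Big|\sum_{g\in B_0}Y_g(y)\Big|\ge\frac m{8\sqrt{3R}}.$$

For $c\in\mathbb F_2$, let
$$t_c=\big|\{(g,r):g\in B_0,\ \langle a_r,y\rangle=c,\ X(\pi,g,r,e)=1\}\big|,$$
and define $t'_c$ in the same way from $X'$. Then $\sum_{g\in B_0}Y_g(y)=(t_0-t_0')-(t_1-t_1')$. After exchanging $X$ and $X'$ if necessary, some $c$ satisfies
$$t_c-t'_c\ge\frac m{16\sqrt{3R}}>2\cdot\frac m{56\sqrt R}\ge\varepsilon M+1.$$
The last step uses $m/(56\sqrt R)\ge\varepsilon m/\theta\ge\varepsilon M$ and $m/(56\sqrt R)\ge d_0/56\ge1$.

In particular $1\le t_c\le m$, so $m-t_c=\sum_{j\in I}2^{j-1}$ for some $I\subseteq[\log m]$. Let $P$ be the pattern obtained by removing the labels from the union of the four queries
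$$B_0\cup\{d_0+j:j\in I\},\qquad(y,c),\qquad\pi,\qquad e.$$
By Lemma 4, $P$ occurs in $t_c$ data transactions of $\mathcal D_X$ and in $t_c'$ data transactions of $\mathcal D_{X'}$. In both datasets it also occurs in $m-t_c$ offset transactions, and in no single node.

So $P$ occurs in $m\ge\theta M$ transactions of $\mathcal D_X$. Since $\theta M>m-1$, the number of transactions of $\mathcal D_{X'}$ that contain it is
$$m-(t_c-t'_c)<m-1-\varepsilon M<(\theta-\varepsilon)M.$$
A solution for $\mathcal D_X$ must therefore include $P$, and a solution for $\mathcal D_{X'}$ must not. □

## 4.4 Bounding the Size

**Theorem 3.** *For sufficiently large $n$ and parameters satisfying (3), every $(n,k,\theta,\varepsilon)$-summary has size $\Omega(\theta n^2\Delta/\varepsilon^2)$, with an absolute implied constant.*

*Proof.* By Hoeffding's inequality, a Hamming ball of radius $J/4$ contains at most a fraction $e^{-J/8}$ of all arrays. A greedy choice then gives a family of at least $e^{J/8}$ arrays with pairwise distances at least $J/4$.

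Consider a summary of size $b$. For each $X$ in the family, Markov's inequality shows that, with probability at least $1/3$, the encoding of $\mathcal D_X$ both has length at most $3b$ and is decoded correctly. So we can fix the random bits in such a way that this happens for at least a third of the family. By Lemma 6, the corresponding encodings are distinct. Hence $2^{3b+1}\ge e^{J/8}/3$, and the claim follows from (4). □

# Chapter 5. Applications

We now show that Theorem 3 is tight, and describe what it implies for sampling algorithms.

## 5.1 Optimality of Uniform Sampling

For constant $\theta$ and induced patterns, the sample of [Pel22, Theorem 11] already matches Theorem 3. To cover the whole range, we use the counting argument of [CPS09], whose proof we include for completeness.

**Lemma 7.** *Let $0<\varepsilon\le\theta$, and suppose that each transaction contains at most $\Pi\ge1$ patterns of $\mathcal P$. Draw $s=\lceil32\theta\varepsilon^{-2}\ln(6\Pi/\theta)\rceil$ transactions uniformly with replacement. With probability at least $2/3$, the patterns with frequency at least $\theta-\varepsilon/2$ in the sample form an $\varepsilon$-close solution.*

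*Proof.* Let $\eta=\exp(-s\varepsilon^2/(32\theta))$ and $\theta'=\theta-\varepsilon/2$. Consider a pattern with frequency $p$ in the dataset. If $p\ge\theta$, Chernoff's bound shows that it is missed with probability at most $\eta\le2p\eta/\theta$.

If $p<\theta-\varepsilon$, its count $Z$ in the sample satisfies
$$\Pr[Z\ge\theta's]\le\frac{\mathbb E\big[Z\,\mathbf 1[Z\ge\theta's]\big]}{\theta's}=\frac p{\theta'}\Pr[1+\mathrm{Bin}(s-1,p)\ge\theta's].$$
Since $\varepsilon s\ge4$, the last probability is at most the probability that $\mathrm{Bin}(s,\theta-\varepsilon)$ exceeds its mean by at least $\varepsilon s/4$. By Bernstein's inequality, this is at most $\eta$.

In both cases the pattern causes an error with probability at most $2p\eta/\theta$. The frequencies of all patterns sum to at most $\Pi$, so the total error probability is at most $2\Pi\eta/\theta\le1/3$. □

**Theorem 4.** *For sufficiently large $n$ and parameters satisfying (3), the optimal size of an $(n,k,\theta,\varepsilon)$-summary is*
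$$\Theta\!\left(\frac{\theta\,n^2\,k\log(2n/k)}{\varepsilon^2}\right)\ \text{ for induced containment},\qquad\Theta\!\left(\frac{\theta\,n^2k^2}{\varepsilon^2}\right)\ \text{ for non-induced containment}.$$
*A uniform sample attains both bounds.*

*Proof.* The lower bounds are Theorem 3. For the upper bounds, apply Lemma 7 with $\Pi=(en/k)^k$ in the induced case and $\Pi=(en/k)^k2^{k^2/2}$ in the non-induced case. By (3), $\ln(6\Pi/\theta)=O(\Delta)$. Each sampled graph takes $O(n^2)$ bits. □

In particular, for constant $\theta$ and no limit on the pattern size, the optimal sizes are $\Theta(n^3/\varepsilon^2)$ and $\Theta(n^4/\varepsilon^2)$ bits.

## 5.2 Sample Sizes of Arbitrary Algorithms

Consider an algorithm that retains some graphs on at most $n$ nodes, each with $O(n^2)$ bits of side information such as a weight, and computes an $\varepsilon$-close solution from them alone with probability at least $2/3$. This is a summary. So, under the assumptions of Theorem 3, it retains $\Omega(\theta\Delta/\varepsilon^2)$ graphs in expectation on some dataset.

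The bound holds however the graphs are chosen, and they need not belong to the dataset. It covers importance sampling, and also progressive sampling with any stopping rule, including rules based on Rademacher averages. For induced patterns and constant threshold and confidence, it matches the $O(k\log(2n/k)/\varepsilon^2)$ transactions given by the c-bound of [Pel22].

For non-induced containment, which is the notion used by gSpan [YH02] and Gaston [NK05], the bound is $\Omega(\theta k^2/\varepsilon^2)$ transactions. Worst-case sample sizes for induced patterns therefore do not carry over to that setting when $k/\log n\to\infty$.

# Chapter 6. Conclusions

We showed that, for large $n$, the bound $n$ on the VC dimension of graphs with $n$ nodes can be lowered by at most one, even without labels. We also showed that, in the range (3), no representation of a graph dataset is smaller than a uniform sample by more than a constant factor in the worst case.

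It remains open whether $V(n)$ equals $n-1$ or $n$, and what the optimal summary size is for $k<10\log n$. Our results concern the worst case and do not rule out smaller samples for restricted families such as molecular graphs.
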